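# A CONDITIONAL ALPHABET DICHOTOMY FOR HIGH-PRECISION GAUSSIAN KERNEL PRODUCTS AND WELL-CONDITIONED SVM TRAINING IN LOGARITHMIC DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We classify the sets of feature values that allow truly subquadratic computation with the Gaussian kernel on $n$ inputs in $d\le C\log n$ dimensions. For error $e^{-L}$ with $\log n\le L\le n^{o(1)}$, put $\lambda=L/\log n$. The *effective size* of a real alphabet is the largest $m$ for which it has $m$ symbols at pairwise distances between $e^{-\lambda/m}$ and $\sqrt{\lambda/m}$. If the effective size is bounded, we compute kernel products and train well-conditioned support vector machines in randomized time $O(n^{2-\delta})$ for some $\delta>0$, even with a different alphabet in each coordinate. If it tends to infinity and the symbols are efficiently computable, the Orthogonal Vectors Hypothesis excludes such products for every $C>0$. It also excludes such training at condition number $1+o(1)$, provided two symbols lie at a moderate distance, $C$ exceeds a constant, and the box cap is at least 2. In particular, under this hypothesis and at any superpolynomial precision, a fixed efficiently computable alphabet admits truly subquadratic products if and only if it is finite. The lower bounds rest on an unconditional identity: the Gaussian kernel on any sufficiently large alphabet simulates every product kernel on a smaller one.

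## 1 INTRODUCTION

A support vector machine (SVM) with the Gaussian kernel fits a nonlinear classifier by solving a convex quadratic program (Cortes & Vapnik, 1995). The program couples every pair of training examples, so evaluating one gradient directly takes quadratic time. At high accuracy, the Strong Exponential Time Hypothesis (SETH) implies that training cannot be much faster in general (Backurs et al., 2017). A faster algorithm must therefore use some property of the data.

Anonymous (2027) recently identified such a property. Suppose that all $d\le C\log n$ coordinates take values in one sufficiently separated alphabet of fixed size. Then training to error

$$\varepsilon_n=\exp[-(\log n)^3] \tag{1}$$

takes $n^{2-\delta}$ arithmetic operations for some $\delta>0$. Their algorithm counts how often each pair of symbols occurs, so it depends on the alphabet being finite and shared.

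Many natural feature sets fall outside this description. Counts are unbounded integers, logarithmically quantized values are powers of two, and measured categories carry noise. Standardization gives each feature its own values. Known lower bounds do not classify these sets, because each reduction chooses the coordinate values it needs. A sparse or irregular infinite alphabet could therefore have been as easy as a finite one.

We ask *which alphabets permit truly subquadratic computation at a given precision.*

Table 1: Time for Gaussian kernel products in $d\le C\log n$ dimensions, for any fixed $C>0$. Lower bounds assume the Orthogonal Vectors Hypothesis and efficiently computable symbols. Theorem 1 states the further conditions for training.

| Alphabet | Error | Time |
|---|---|---|
| Boundedly many symbols, possibly different in each coordinate | $e^{-L}$, $L\le n^{o(1)}$ | $O(n^{2-\delta})$ |
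| Any fixed infinite set | $n^{-\omega(1)}$ | $n^{2-o(1)}$ |
| Any set | $n^{-O(1)}$ | $O(n^{2-\delta})$ |
| $a\mathbb Z$, $a\ge1$ | $\varepsilon_n$ | $O(n^{2-\delta})$ if $a=\Omega(\log n)$; $n^{2-o(1)}$ if $a=o(\log n)$ |
| $[0,w]\cup[1,1+w]$, $w\le1$ | $\varepsilon_n$ | $O(n^{2-\delta})$ if $w=e^{-\Omega(\log^2n)}$; $n^{2-o(1)}$ if $w=e^{-o(\log^2n)}$ |

### 1.1 Contributions and Approach

One quantity, the effective size, decides the question (Theorem 1). It counts symbols that are far enough apart to be distinguished and close enough to interact. Table 1 lists some consequences.

**Bounded Effective Size.** Kernel products take truly subquadratic time (Theorem 3), and so does training on well-conditioned instances (Lemma 6). The alphabets may be unbounded, contain intervals, and differ between coordinates. The bounds count bit operations up to logarithmic factors.

**Growing Effective Size.** Every efficiently computable alphabet whose effective size tends to infinity is hard under the Orthogonal Vectors Hypothesis. The reduction uses one bandwidth and assumes no arithmetic relations among the symbols. Thus, at error (1), the training theorem of Anonymous (2027) extends to no fixed infinite alphabet of this kind, however well separated.

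**The Mechanism.** The algorithm turns Gaussian sums into exact integer sums and evaluates them modulo powers of small primes. Each reduction replaces $b$-bit coordinates by $O(\log b)$-bit coordinates at the price of a low-rank correction. Repeating it reaches a fixed finite alphabet, where probabilistic polynomials apply.

For the lower bound, we choose column symbols whose short sums are distinct and interpolate over the row symbols. This expresses an arbitrary product kernel on $\ell$ coordinates by $\operatorname{poly}(\ell)$ Gaussian kernels (Theorem 7). The overhead per coordinate tends to one as $\ell$ grows. A large alphabet can therefore carry many Orthogonal Vectors coordinates in each input coordinate.

### 1.2 Related Works

**Algorithms.** The closest work is Anonymous (2027), which builds on Alman & Williams (2015) and Björklund & Kaski (2021). Our base case adapts its block recovery with additional features, and we follow its division into small and large cells. That work also gives exact products in real arithmetic, near-linear space, and $c\log n/\log\log n$ unrestricted extra coordinates for small $c$. We do not subsume those guarantees. Local Gaussian expansions go back to Greengard & Strain (1991). Recursive reduction modulo small primes is due to Kedlaya & Umans (2011), and Bhargava et al. (2022) combine it with prime powers and derivatives.

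**Hardness and interpolation.** Backurs et al. (2017) prove SVM hardness in dimension $\omega(\log n)$. In Aggarwal & Alman (2022) and Gu et al. (2025), the dimension constant depends on the exponent excluded. Hardness in smaller dimension is known when the reduction may choose the coordinates. It follows by packing bits into integers (Williams, 2018; Chen, 2020; Saha et al., 2026) and by interpolating over rescaled inputs (Alman et al., 2020; Alman & Guan, 2024). Neither operation preserves an arbitrary prescribed alphabet. Vandermonde interpolation is standard in counting dichotomies (Dyer & Greenhill, 2000). Kaski & Michałek (2025) exploit the fact that Kronecker powers span a space of polynomial dimension, which also underlies Theorem 7.

## 2 Preliminaries

### 2.1 The Problems and Their Accuracy

For inputs $x_1,\dots,x_n\in\mathbb R^d$ and labels $y\in\{-1,1\}^n$, define

$$K_{ij}=e^{-\|x_i-x_j\|^2},\qquad Y=\operatorname{diag}(y),\qquad F(\alpha)=\mathbf 1^\top\alpha-\tfrac12\alpha^\top YKY\alpha .$$

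Throughout, $\log n\le L\le n^{o(1)}$, $\lambda=L/\log n$, and $n$ is sufficiently large. Logarithms are natural unless a base is shown.

A *kernel product* takes $v\in[-1,1]^n$ and returns $Kv$ with entrywise error at most $e^{-L}$.

*Training* returns a feasible $\widehat\alpha$ with $F(\widehat\alpha)\ge\max_{\mathcal C}F-e^{-L}$. The feasible set $\mathcal C$ is $[0,U]^n$, intersected with $\{y^\top\alpha=0\}$ when there is a bias. The cap $U$ is a positive rational with $n^{o(1)}$ bits for soft margins, and $U=\infty$ for hard margins. These choices give the four formulations.

### 2.2 Effective Size and Algorithmic Tools

For a nonempty $\mathcal A\subseteq\mathbb R$, let $\operatorname{eff}_\lambda(\mathcal A)$ be the largest $m$ such that some $a_1,\dots,a_m\in\mathcal A$ satisfy

$$e^{-\lambda/m}\le|a_i-a_j|\le\sqrt{\lambda/m}\qquad(i\ne j). \tag{2}$$

If (2) can be met for $m$, it can be met for all smaller values. The inequality $e^{-t}\le\sqrt t$ forces $t>1/3$, so

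$$\operatorname{eff}_\lambda(\mathcal A)\le\min\{|\mathcal A|,3\lambda\}. \tag{3}$$

For fixed $\mathcal A$, the effective size tends to $|\mathcal A|$ as $\lambda\to\infty$, and to infinity if $\mathcal A$ is infinite.

**Probabilistic polynomials.** Over any field, each symmetric Boolean function of $d$ bits has a random polynomial of degree $O(\sqrt{d\log(1/\eta)})$ that agrees with it at each fixed input with probability at least $1-\eta$. Sampling takes time polynomial in the number of monomials of that degree (Alman & Williams, 2015).

**Rectangular multiplication.** An $N\times N^{0.17}$ matrix and an $N^{0.17}\times N$ matrix can be multiplied in $N^{2+o(1)}$ field operations (Coppersmith, 1982; see Williams, 2014).

**An exponential determinant.** For $z,s\in\mathbb R^N$,

$$\det(e^{z_is_j})=\frac{\prod_{i<j}(z_j-z_i)(s_j-s_i)}{\prod_{j=1}^{N-1}j!}\int e^{\operatorname{tr}(\operatorname{diag}(z)V\operatorname{diag}(s)V^*)}\,dV, \tag{4}$$

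where $dV$ is Haar probability measure on the unitary group (Harish-Chandra, 1957; Itzykson & Zuber, 1980).

**The hardness assumption.** The Orthogonal Vectors Hypothesis (OVH) asserts that for every $\delta>0$ there is a $c$ with the following property. No randomized $O(n^{2-\delta})$-time algorithm decides whether two lists of $n$ Boolean vectors of dimension $c\log n$ contain an orthogonal pair. Randomized SETH implies OVH (Williams, 2005).

**Computation model.** We use a randomized word RAM with $O(\log n)$-bit words. Coordinates have magnitude at most $\exp(n^{o(1)})$. They are supplied to any requested accuracy of $n^{o(1)}$ bits. Lower bounds apply to algorithms with success probability $2/3$.

A reduction must be able to write down its symbols. We call $(\mathcal A_n)$ *explicit* if $L(n)$ and the symbols assumed to exist in Theorem 1, for each fixed $m$ in (2), can be computed to $t$ bits in $n^{o(1)}\operatorname{poly}(t)$ time. Without explicitness, our lower bounds hold under nonuniform OVH, with the symbols given as advice.

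## 3 The Dichotomy and Fast Kernel Products

We first state the classification and then prove its algorithmic half. Sections 5 and 6 prove the lower bounds.

**Theorem 1.** *Fix $C>0$ and consider $n$ inputs from $\mathcal A_n^d$, $d\le C\log n$, at error $e^{-L}$.*

*(a) Suppose $\operatorname{eff}_\lambda(\mathcal A_n)$ is bounded. For some $\delta>0$, kernel products take $O(n^{2-\delta})$ time. So does training in all four formulations whenever $n^{-\delta}I\preceq K\preceq n^{\delta}I$. The failure probability is at most $n^{-10}$.*

*(b) Suppose $\operatorname{eff}_\lambda(\mathcal A_n)\to\infty$, the alphabets are explicit, and OVH holds. Then kernel products cannot be computed in $O(n^{2-\delta})$ time for any $\delta>0$.*

*(c) In the setting of (b), suppose also that two symbols of $\mathcal A_n$ are at distance $\Delta_n$, where $\Delta_0\le\Delta_n=o(\sqrt\lambda)$ for a constant $\Delta_0>0$. Let $C\ge500\max\{1,\Delta_0^{-2}\}$. Then the same lower bound holds for training in each formulation with $U\ge2$, even when $\|K-I\|_2\le n^{-2}$.*

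Given (b), the two symbols in (c) exist automatically if the alphabet is fixed or its gaps are bounded below by a positive constant. Together with (3), this gives the following consequence.

**Corollary 2.** *Assume OVH and $L=\omega(\log n)$. Let $\mathcal A$ be a fixed set of polynomial-time computable reals. For every $C>0$, kernel products on $\mathcal A^d$, $d\le C\log n$, are truly subquadratic if and only if $\mathcal A$ is finite. For $C\ge C_0(\mathcal A)$ and $U\ge2$, the same equivalence holds for training on instances with $\frac12I\preceq K\preceq2I$.*

The product algorithm does not need a shared alphabet.

**Theorem 3.** *Fix $C\ge1$ and an integer $m\ge2$. There is $\sigma=\sigma(C,m)\in(0,0.05]$ such that the following holds. Let the inputs lie in $\mathcal A_1\times\dots\times\mathcal A_d$, where $d\le C\log n$ and $\operatorname{eff}_\lambda(\mathcal A_k)<m$ for every $k$. For any $v\in[-1,1]^n$, one can compute $Kv$ to entrywise error $e^{-CL}$ in $n^{2-\sigma+o(1)}$ time, with failure probability at most $n^{-20}$.*

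### 3.1 An Exact Integer Procedure

Fix an integer $r$ and a constant $C_1\ge1$. In this subsection and the next, $d=\lceil C_1\log n\rceil$. A *$b$-instance* consists of:

- row and column sets $I,J$, each of size between $n^{0.9}$ and $n$;
- indices $u_{ik}\in[r]$ and integers $\xi_{ik}$, for $i\in I$ and $k\in[d]$;
- integers $g_{jk}(u)$ and $h_{jk}(u)$, for $j\in J$, $k\in[d]$, and $u\in[r]$;
- an integer $0\le s\le d$ and feature vectors $\phi_i,\psi_j\in\mathbb Z^R$.

All values $\xi,g,h$ have magnitude at most $2^b$, and no value $g$ is divisible by a prime in $(b^3,2b^3]$. The task is to compute, for every $i\in I$,

$$S_i=\sum_{j\in J}\langle\phi_i,\psi_j\rangle\,G_{ij}\binom{E_{ij}}{s},\qquad G_{ij}=\prod_kg_{jk}(u_{ik}),\qquad E_{ij}=\sum_k\xi_{ik}h_{jk}(u_{ik}). \tag{5}$$

Here $\binom Es$ is the coefficient of $z^s$ in $(1+z)^E$, also for negative $E$.

**Lemma 4.** *There is $\sigma=\sigma(r,C_1)\in(0,0.05]$ such that every $b$-instance with $b\le n^{o(1)}$, $R=1$, and $n^{o(1)}$-bit features can be solved exactly in $|I||J|n^{-\sigma+o(1)}$ time, with failure probability at most $n^{-22}$.*

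We reduce this lemma to the following case, proved in Appendix A.

**Lemma 5.** *For each fixed $b_0$, there is $\sigma=\sigma(r,C_1,b_0)\in(0,0.05]$ for which the same time bound holds on instances with $b\le b_0$, $R\le n^{0.05}$, and feature entries in $\{-1,0,1\}$. The failure probability is at most $n^{-23}$.*

One observation maintains the divisibility condition. For $b\ge2$, take an arithmetic progression of $b^3$ terms whose difference has no prime factor in $(b^3,2b^3]$. Each prime in that interval divides at most one term, and there are fewer than $b^3$ such primes. Some term is therefore divisible by none of them. We call this the *sieve observation*.

### 3.2 Shrinking the Coordinates

*Proof of Lemma 4.* Let $b_0$ be a large constant, chosen below. The sum (5) is bilinear in the features. Expanding them in signed binary digits replaces an instance with $t$-bit features by $O(t^2)$ instances with entries in $\{-1,0,1\}$, without changing $R$. We do this before every step. If $b\le b_0$, we apply Lemma 5. Suppose $b>b_0$.

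**Choosing moduli.** We maintain $R\le n^{0.05}$. Since $|E_{ij}|\le4^bd$ and $d\ge\log n$,

$$|S_i|\le n^2\,2^{bd}\binom{4^bd+d}{d}\le n^2\,2^{bd}\big(e(4^b+1)\big)^d\le e^{6bd}. \tag{6}$$

Put $a=\lceil d/b\rceil$. By the prime number theorem, the product of $p^a$ over the primes $p\in(b^3,2b^3]$ is at least $e^{b^2d/2}$, which exceeds $2e^{6bd}$. By Chinese remaindering, it suffices to find $S_i$ modulo each $p^a$.

Fix one such prime and put $b'=\lceil6\log_2b\rceil$. For large $b_0$ we have $b'\le b/2$, so $p>b^3\ge2b'^3$.

**The product.** Each value $g$ is a unit modulo $p$. Apply the sieve observation with parameter $b'$ to the progression $(g\bmod p)+pt$, $0\le t<b'^3$. It gives a positive integer $g^0\equiv g\pmod p$ with no prime factor in $(b'^3,2b'^3]$, and $g^0<pb'^3\le b^6\le2^{b'}$.

Write $g\equiv g^0(1+pf)\pmod{p^a}$ with $0\le f<p^a$, and let $G^0_{ij}=\prod_kg^0_{jk}(u_{ik})$. Then

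$$G_{ij}\equiv G^0_{ij}\Psi_{ij}\pmod{p^a},\qquad \Psi_{ij}=\sum_{T\subseteq[d],\ |T|<a}p^{|T|}\prod_{k\in T}f_{jk}(u_{ik}). \tag{7}$$

The factor $\Psi_{ij}$ is a polynomial of degree less than $a$ in the $rd$ row indicators $[u_{ik}=u]$. Its integer coefficients depend only on $j$.

**The binomial coefficient.** Write $\xi=\xi^0+p\xi^1$ and $h=h^0+ph^1$, where $0\le\xi^0,h^0<p$. Then $E=E^0+pE^1$, with

$$E^0_{ij}=\sum_k\xi^0_{ik}h^0_{jk}(u_{ik}),\qquad E^1_{ij}=\sum_{k,u}[u_{ik}=u]\big(\xi^0_{ik}h^1_{jk}(u)+\xi^1_{ik}h_{jk}(u)\big).$$

Thus $E^1_{ij}$ is linear in $2rd$ row quantities. With $Q(z)=(1+z)^p-1$, we have the power series identity

$$(1+z)^E=(1+z)^{E^0}\sum_{t\ge0}\binom{E^1}{t}Q(z)^t .$$

All coefficients of $Q-z^p$ are divisible by $p$. Hence the coefficients of $Q^t$ in degrees at most $d$ are divisible by $p^a$ once $t\ge t_0:=a+\lfloor d/p\rfloor$. Writing $c_{t,l}$ for the coefficient of $z^l$ in $Q^t$, we obtain

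$$\binom Es\equiv\sum_{t<t_0}\ \sum_{s'=0}^{s}c_{t,s-s'}\binom{E^1}{t}\binom{E^0}{s'}\pmod{p^a}. \tag{8}$$

**The recursive calls.** For each $(t,s')$, compute exactly

$$\sum_j\Big[\langle\phi_i,\psi_j\rangle\,\Psi_{ij}\,t!\binom{E^1_{ij}}{t}\Big]\,G^0_{ij}\binom{E^0_{ij}}{s'}. \tag{9}$$

Divide the integer answer by $t!$. Equations (7) and (8) then give $S_i$ modulo $p^a$.

The factor $\Psi_{ij}\,t!\binom{E^1_{ij}}t$ is an integer polynomial of degree at most $2t_0$ in $3rd$ row quantities. Expand it in monomials and take tensor products with the old features. This makes (9) a $b'$-instance whose features have $\operatorname{poly}(b,d)$ bits. Since $2t_0\le4d/b+2$, the feature dimension grows by a factor of at most

$$\binom{3rd+2t_0}{2t_0}\le\exp\Big(O\Big(\frac{d\log(rb)}b+\log(rd)\Big)\Big). \tag{10}$$

**Total work.** The recursion has depth $O(\log^*n)$. Along a branch, the values of $b$ used in (10) exceed $b_0$ and decrease by at least half at each step. Therefore

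$$\log R\le O\big(d\log(rb_0)/b_0\big)+o(\log n).$$

A sufficiently large constant $b_0$ gives $R\le n^{0.05}$ throughout.

Each call has $\operatorname{poly}(b,d)$ children, including digit expansions, and $b=O(\log n)$ after the first level. There are thus $n^{o(1)}$ calls. Naive polynomial multiplication constructs the features for one call in $n^{1.1+o(1)}$ time. Lemma 5 and a union bound finish the proof. □

**Why binomial coefficients are needed.** Using $E^s$ in (5) would add $d\log d$ to the exponent in (6). The recursion would then stop at an alphabet that grows with $n$. Dividing by $s!$ removes this term.

### 3.3 From Real Inputs to Integer Sums

*Proof of Theorem 3.* Pad the dimension to $d=\lceil C\log n\rceil$ and put $L'=(C+3)L$. It suffices to approximate every kernel entry within $O(e^{-L'})$. Round the coordinates and weights to a dyadic grid of spacing $\Theta(e^{-L'}/d)$. This is within the error budget because $t\mapsto e^{-t^2}$ is 1-Lipschitz.

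**Cells.** Choose a constant $\theta\in(0,1/2)$ so that at most $n^{0.01}$ vectors in $\mathbb Z^d$ have $\ell_1$ norm at most $2\theta d$. This is possible because their number is $\exp(O(\theta\log(1/\theta)d))$.

For a large constant $B$, let $W\in[B\sqrt\lambda,2B\sqrt\lambda]$ be a power of two. Divide each coordinate axis into intervals of length $W$, using independent uniform shifts on the dyadic grid. Call two product cells *neighbors* if their index vectors have $\ell_1$ distance at most $2\theta d$.

If $\|x_i-x_j\|^2\le L'$, then

$$\sum_k|x_{ik}-x_{jk}|/W\le\sqrt{dL'}/W\le2d/B .$$

The distance between their cell indices is $\sum_k\lfloor|x_{ik}-x_{jk}|/W\rfloor$ plus independent Bernoulli variables of total mean at most $2d/B$. For large $B$, the first part is at most $\theta d$. The second exceeds $\theta d$ with probability at most $(2e/(B\theta))^{\theta d}\le n^{-23}$. After a union bound, we may discard all entries between cells that are not neighbors.

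Enumerating index offsets finds all occupied neighbors in $n^{1.01+o(1)}$ time. If either cell of a neighboring pair has fewer than $n^{0.9}$ points, compute its entries directly. There are at most $2n^{1.91}$ such entries in total.

**Clusters.** Let $I,J$ be the point sets of two larger neighboring cells, possibly equal. In an interval of length $\sqrt{\lambda/m}$, a maximal $e^{-\lambda/m}$-separated subset of $\mathcal A_k$ has fewer than $m$ elements, by (2). Consequently, the rounded $k$th coordinates in $I$ can be covered by $r=O_{C,m}(1)$ intervals of length $4e^{-\lambda/m}$. A greedy scan finds such a cover whose left endpoints $c_k(u)$ are observed values. Write

$$x_{ik}=c_k(u_{ik})+\xi_{ik},\qquad0\le\xi_{ik}\le4e^{-\lambda/m}.$$

Set $g_{jk}(u)=e^{-(x_{jk}-c_k(u))^2}$ and $h_{jk}(u)=2(x_{jk}-c_k(u))$. In the notation of (5),

$$K_{ij}=e^{-\|\xi_i\|^2}\,G_{ij}\,e^{E_{ij}}. \tag{11}$$

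Because the cells are neighbors, $\sum_k|x_{jk}-c_k(u_{ik})|\le2Wd$. Hence, for a constant $c_2=c_2(C,m)$,

$$|E_{ij}|\le16Wd\,e^{-\lambda/m}\le c_2d\,e^{-\lambda/(2m)}.$$

Take $D=\lceil\max\{e^2c_2d,\ 2m(C+3)\log n\}\rceil=O(\log n)$. Keeping the first $D$ Taylor terms of $e^{E_{ij}}$ incurs error at most

$$e^{c_2d}\,(ec_2d/D)^D\,e^{-\lambda D/(2m)}\le e^{-L'}.$$

The other two factors in (11) are at most one. The Taylor polynomial has magnitude at most $e^{c_2d}=n^{O(1)}$.

**Integers.** After scaling by powers of two, the values $\xi,h,v$ are $O(L)$-bit integers. The Taylor polynomial becomes a rational combination of binomial coefficients of the scaled $E_{ij}$, of orders below $D$, with $\operatorname{poly}(L)$-bit coefficients.

Choose a sufficiently large $b=O(L)$. By the sieve observation with difference one, replace each $2^{b-1}g$ by an integer within $O(b^3)$ that has no prime factor in $(b^3,2b^3]$. After rescaling, this changes $G_{ij}$ by $O(db^32^{-b})$, and hence the approximate entry by at most $e^{-L'}$.

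Pad the dimension to at least $D$ using $g=1$ and $\xi=h=0$. Take $\phi_i=1$ and let $\psi_j$ be the scaled weight. The cell pair now requires $D$ applications of Lemma 4. Since $\sum_{I,J}|I||J|\le n^2$, the total time is $n^{2-\sigma+o(1)}$. There are at most $n^{0.2}$ large cell pairs, so the total failure probability is at most $n^{-20}$. □

## 4 From Kernel Products to SVM Training

Under a spectral bound, projected gradient ascent needs few products and tolerates their errors.

**Lemma 6.** *In the setting of Theorem 3 with $C\ge10$, suppose $n^{-\sigma/4}I\preceq K\preceq n^{\sigma/4}I$. Then all four formulations can be trained to error $e^{-L}$ in $n^{2-\sigma/2+o(1)}$ time, with failure probability at most $n^{-10}$.*

*Proof.* Put $\mu=n^{-\sigma/4}$ and $\Lambda=n^{\sigma/4}$. Optimality in the direction of zero gives $\mu\|\alpha^*\|^2\le\mathbf 1^\top\alpha^*$, so $\|\alpha^*\|\le n$. The map

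$$\alpha\mapsto\Pi_{\mathcal C}\big(\alpha+\Lambda^{-1}(\mathbf 1-YKY\alpha)\big)$$

fixes $\alpha^*$ and contracts distances by $1-\mu/\Lambda$. Its projection is computed exactly on rational vectors by clipping or by a breakpoint scan (Dai & Fletcher, 2006).

Start at zero, use Theorem 3 on $Y\alpha/(3n)$, and round intermediate iterates to $O(L)$ bits. Each step has Euclidean error at most $n^2e^{-10L}$, and by induction every iterate has norm at most $3n$. After $O(L\Lambda/\mu)$ steps, the last unrounded projection is feasible and within $n^3e^{-10L}$ of $\alpha^*$. The gradient has norm at most $n^2$ on this ball. The objective error is therefore at most $n^5e^{-10L}\le e^{-L}$. □

Theorem 1(a) follows with $\delta=\sigma/4$, after replacing $C$ by $\max\{C,10\}$.

**Separated alphabets.** Suppose each $\mathcal A_k$ has bounded size and its Gaussian matrix has off-diagonal row sums at most $\rho\le\sigma/(8C)$. On distinct inputs, $K$ is a principal submatrix of the tensor product of these matrices. As in Anonymous (2027), its spectrum lies in $[(1-\rho)^d,(1+\rho)^d]$. Lemma 6 therefore applies when every feature has its own values and scale.

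## 5 Every Large Alphabet Is Universal

The next theorem needs no complexity assumption. It simulates an arbitrary matrix $M$ in each coordinate without increasing the dimension.

**Theorem 7.** *For all integers $r\ge2$ and $\ell\ge1$, there is $c_*=c_*(r,\ell)$ such that the following holds. Suppose $\mathcal A$ has $(2\ell+1)^r$ symbols whose pairwise distances lie in $[e^{-t},\sqrt t]$. Let $M\in[-1,1]^{r\times r}$ and let $d$ be a multiple of $\ell$. There are maps $X_1,\dots,X_T,X':[r]^d\to\mathcal A^d$, with $T\le(\ell+1)^{r^2d/\ell}$, and weights $\rho_\tau(u),\rho'(u')$ of magnitude at most $e^{c_*td}$, such that*

$$\prod_{k=1}^dM(u_k,u'_k)=\sum_{\tau=1}^T\rho_\tau(u)\rho'(u')\,e^{-\|X_\tau(u)-X'(u')\|^2}\qquad\text{for all }u,u'\in[r]^d. \tag{12}$$

*Proof.* The kernel is translation invariant, so assume the given symbols lie in $[0,\sqrt t]$. Put $\eta=e^{-t}$ and recall that $t>1/3$. Implied constants depend only on $r$ and $\ell$.

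**Column symbols.** We choose $w_1,\dots,w_r$ among the given symbols so that

$$\Big|\sum_{j=1}^r\kappa_jw_j\Big|\ge\eta/2\qquad\text{for every nonzero }\kappa\in\{-\ell,\dots,\ell\}^r. \tag{13}$$

Choose them in order. When choosing $w_j$, each $\kappa$ whose last nonzero entry is $\kappa_j$ forbids an open interval of length at most $\eta$. That interval contains at most one given symbol. Fewer than $(2\ell+1)^r$ symbols are forbidden, so a choice remains.

Let $\mathcal N=\{\nu\in\mathbb Z_{\ge0}^r:\sum_j\nu_j\le\ell\}$ and $N=|\mathcal N|\le(\ell+1)^r$. By (13), the numbers

$$s_\nu=2\sum_j\nu_jw_j\in[0,2\ell\sqrt t]$$

are at least $\eta$ apart.

**Row symbols.** Choose any $N$ distinct given symbols $z_1,\dots,z_N$. The matrix $(e^{z_ls_\nu})$ has entries at most $e^{2\ell t}$. Both diagonal matrices in (4) are positive semidefinite, so the integral there is at least one. Thus

$$|\det(e^{z_ls_\nu})|\ge\eta^{N(N-1)}\Big/\prod_{j<N}j!\ \ge\ e^{-O(t)}.$$

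By Cramer's rule, for each $i\in[r]$ there are coefficients $|c_{i,l}|\le e^{O(t)}$ satisfying

$$\sum_{l=1}^Nc_{i,l}\,e^{z_ls_\nu}=\prod_{j=1}^rM(i,j)^{\nu_j}\qquad(\nu\in\mathcal N), \tag{14}$$

where $0^0=1$.

**One block.** For $u,u'\in[r]^\ell$, let $\nu^{(i)}_j$ count the positions with $(u_k,u'_k)=(i,j)$. Apply (14) to $\nu^{(i)}$ and multiply over $i$. This gives

$$\prod_{k=1}^\ell M(u_k,u'_k)=\sum_{\pi:[r]\to[N]}\Big(\prod_{i=1}^rc_{i,\pi(i)}\Big)\exp\Big(2\sum_{k=1}^\ell z_{\pi(u_k)}w_{u'_k}\Big). \tag{15}$$

The sum has $N^r\le(\ell+1)^{r^2}$ terms.

**All blocks.** Multiply (15) over the $d/\ell$ blocks. An index $\tau$ selects one map $\pi$ for each block. The point $X_\tau(u)$ has the corresponding coordinates $z_{\pi(u_k)}$, and $X'(u')$ has coordinates $w_{u'_k}$. Finally, use

$$e^{2\langle x,x'\rangle}=e^{\|x\|^2}e^{\|x'\|^2}e^{-\|x-x'\|^2},\qquad\|x\|^2,\|x'\|^2\le td .$$

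Absorbing the first two factors and the products of coefficients into the weights proves (12). □

The construction is effective. Each test in (13) needs only an approximation within $\eta/8$: accepting computed magnitudes of at least $3\eta/8$ gives (13) with $\eta/4$, which changes only $c_*$. The determinant bound shows that $O(L+td)$ bits of the symbols determine the weights to error $e^{-O(L)}$.

## 6 Lower Bounds for Products and Training

Let $4$ divide $n$. A *cross product* takes $n/2$ row points and $n/2$ column points in $\mathcal A_n^d$, where $d\le(C/2)\log n$, and column weights in $[-1,1]$. It returns each row's weighted Gaussian sum to error $e^{-L/3}$.

One kernel product computes a cross product by giving the row points weight zero. A training algorithm also suffices.

**Lemma 8.** *Under the assumptions on $\mathcal A_n$, $C$, and $U$ in Theorem 1(c), a cross product can be computed with $n^{o(1)}$ training calls and $n^{1+o(1)}$ additional time. Except with probability $n^{-5}$, every call has $\|K-I\|_2\le n^{-2}$ and the answer is correct.*

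*Proof sketch.* Appended codewords separate the points and multiply the cross kernel by known row and column factors. The optimal dual variables then lie strictly inside their box, so training applies an inverse of the kernel. A Neumann series recovers multiplication by the kernel. Appendix B gives the complete proof. □

*Proof of Theorem 1(b) and (c).* Suppose the relevant problem has an $O(n^{2-\delta})$-time algorithm, where $0<\delta<1$. Coordinatewise medians in case (b), and Lemma 8 in case (c), give cross products in $n^{2-\delta+o(1)}$ time with failure probability at most $n^{-5}$.

Let $c$ be the constant supplied by OVH for $\delta/3$. Take two lists of $n/2$ Boolean vectors of dimension at most $c\log n$, duplicating vectors if necessary so that $4\mid n$. We choose three constants in order.

1. Put $b=\lceil4c/C\rceil$ and $r=2^b$. Identify $[r]$ with $\{0,1\}^b$, and let $M$ indicate orthogonality.
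2. Choose $\ell$ so that $r^2C\log(\ell+1)/\ell\le\delta$.
3. Choose an integer $m\ge\max\{(2\ell+1)^r,\ 6Cc_*(r,\ell)\}$.

Pack $b$ Boolean coordinates into each symbol of $[r]$, and pad with zeros to a length $d$ divisible by $\ell$. For large $n$, we have $d\le(C/2)\log n$. The left side of (12) indicates whether the original vectors are orthogonal.

Eventually $\operatorname{eff}_\lambda(\mathcal A_n)\ge m$, so Theorem 7 applies with $t=\lambda/m$. Our choices give

$$T\le n^{\delta/2},\qquad e^{2c_*td}\le e^{L/6}.$$

For each $\tau$, compute the cross product with rows $X_\tau(u)$, columns $X'(u')$, and weights $e^{-c_*td}\rho'(u')$. Combining the answers by (12) gives the number of orthogonal partners of each row, with error

$$O(Te^{L/6}e^{-L/3})=o(1).$$

The last step uses $\lambda\to\infty$, which follows from (3). Rounding recovers all counts. The total time is $n^{2-\delta/2+o(1)}$, contradicting OVH. □

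## 7 Conclusion

In logarithmic dimension, and under OVH, effective size separates the explicit alphabets that allow truly subquadratic Gaussian kernel products from those that do not. The same boundary governs well-conditioned SVM training under the conditions of Theorem 1(c). For a fixed alphabet at superpolynomial precision, finiteness is necessary as well as sufficient.

Several questions remain. Theorem 1 does not address sequences whose effective size oscillates between the two cases. The lower bound uses the same symbols in many coordinates, so unrelated large alphabets need another argument. Ill-conditioned training may also have obstacles beyond kernel multiplication. Finally, the exponent savings are very small and rely on fast rectangular multiplication, so the algorithm is not proposed as a practical solver.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system. The proofs have not been formally verified.

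## REPRODUCIBILITY STATEMENT

The results are theoretical and involve no experiments. Section 2 states the model and the main external tools. Sections 3–6 and the appendices contain the proofs.

## A The Finite-Alphabet Base Case

This proof adapts Sections 3.2 and 6.3 of Anonymous (2027). Working in a finite field controls the bit lengths.

*Proof of Lemma 5.* At coordinate $k$, regard $(u_{ik},\xi_{ik})$ as the row symbol and $(g_{jk}(\cdot),h_{jk}(\cdot))$ as the column symbol. Since $b\le b_0$, the number $m_0$ of possible symbol pairs is constant. The *type* of $(i,j)$ lists how many coordinates carry each pair. It determines $G_{ij}$ and $E_{ij}$, and there are at most $(d+1)^{m_0}=n^{o(1)}$ types. It therefore suffices to compute, for each type $\tau$,

$$\sum_j\langle\phi_i,\psi_j\rangle\,[\operatorname{type}(i,j)=\tau]. \tag{16}$$

This integer has magnitude at most $n^2$, so we compute it modulo a prime in $(2n^2,4n^2]$.

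Put $q=\lfloor n^\sigma\rfloor$. The indicator in (16) is a product of $m_0$ symmetric functions of $d$ bits each. Every bit is a row indicator times a column indicator. Replace each function by a probabilistic polynomial of error $1/(10m_0q)$. Their product has error at most $1/(10q)$ and degree

$$O\big(m_0\sqrt{d\log(10m_0q)}\big)=\big(O(\sqrt\sigma)+o(1)\big)\log n$$

in $m_0d$ bits. For a sufficiently small constant $\sigma\le0.05$, it has at most $n^{0.05}$ monomials and can be sampled in $O(n)$ time. Every monomial separates into a row factor and a column factor. Including $\phi$ and $\psi$ gives a separated expansion with at most $n^{0.1}$ terms.

Divide $J$ into $\lceil|J|/q\rceil$ groups of size at most $q$, and sum the column factors within each group. One matrix product, of dimensions $|I|\times n^{0.1}\times\lceil|J|/q\rceil$, then estimates every row–group sum. Both outer dimensions exceed $n^{0.8}$. Rectangular multiplication on tiles of side $n^{0.8}$ takes $|I||J|n^{-\sigma+o(1)}$ time in total.

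Each row–group sum is correct with probability at least $9/10$. Take its majority value over $O(\log n)$ independent samples, and then sum over groups. Hoeffding's inequality and a union bound over rows, groups, and types give the stated failure probability. □

## B Recovering Products From Training

*Proof of Lemma 8.*

**Separating the points.** Put $d_1=\lceil100\max\{1,\Delta_0^{-2}\}\log n\rceil$. Draw $n/2$ uniform binary words $t_i$ of length $d_1$. With probability at least $1-n^2e^{-d_1/8}\ge1-n^{-10}$, these words and the zero word have pairwise Hamming distances at least $d_1/4$.

Write bits using the two symbols at distance $\Delta_n$. Append $(t_i,0)$ to row point $i$ and $(0,t_j)$ to column point $j$, where $0$ is the zero word. The total dimension is at most $C\log n$. Every off-diagonal entry of the resulting kernel $K$ is at most $n^{-3}$. Thus $K-I$ has spectral norm and absolute row sums at most $n^{-2}$.

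Each cross entry has been multiplied by $e^{-\Delta_n^2|t_i|}e^{-\Delta_n^2|t_j|}$, where $|t_i|$ is Hamming weight. Undoing these factors amplifies errors by at most $e^{2\Delta_n^2d_1}=e^{o(L)}$. Since $\lambda\to\infty$, it suffices to multiply by $K$ with error $n^{O(1)}e^{-L/2}$.

**Training applies a linear map.** Without bias, let $G=K^{-1}$ and $H=\mathbb R^n$. With bias, let

$$G=K^{-1}-\frac{K^{-1}\mathbf 1\mathbf 1^\top K^{-1}}{\mathbf 1^\top K^{-1}\mathbf 1},\qquad H=\mathbf 1^\perp .$$

Take labels whose mean satisfies $|\bar y|\le1/2$, and put $\alpha^*=YGy$. Without bias, its entries are $1+O(n^{-2})$. With bias, they are $1-\bar yy_i+O(n^{-2})$. In both cases they lie in $(0,2)$.

Without bias, $\nabla F(\alpha^*)=0$. With bias, $y^\top\alpha^*=0$ and $\nabla F(\alpha^*)$ is a multiple of $y$. Hence $\alpha^*$ is optimal for every $U\ge2$. Since $K\succeq I/2$, a successful training call returns a vector within $2e^{-L/2}$ of $\alpha^*$. Coordinatewise medians of $O(\log n)$ calls therefore give $Gy$ to entrywise error $2e^{-L/2}$, with failure probability at most $n^{-10}$.

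**Arbitrary vectors.** Split $[n]$ into two equal halves, and let $s\in\{0,1\}^n$ be supported on one of them. On that half, set $y=2s-\mathbf 1$ and $y'=-\mathbf 1$. On the other half, give $y$ and $y'$ the same alternating signs. Both means have magnitude at most $1/2$, and $Gs=(Gy-Gy')/2$.

Now split any vector in $[-1,1]^n$ by half, by sign, and by its first $O(L)$ binary digits. This applies $G$ to it with $O(L\log n)$ training calls and error $n^{O(1)}e^{-L/2}$. Rescaling handles any vector with polynomially bounded entries.

**Inverting the map.** Let $\Pi$ be the orthogonal projection onto $H$. The map $G$ vanishes on $H^\perp$, and on $H$ it is the inverse of $\Pi K\Pi$. Hence $\|\Pi-G\|_2\le2n^{-2}$ and

$$\Pi Kv=\sum_{j\ge0}(\Pi-G)^jv\qquad(v\in H).$$

Evaluating $O(L)$ terms gives error $n^{O(1)}e^{-L/2}$. This finishes the case without bias.

With bias, write a general vector as $v+\beta e_1$ with $v\in H$, and compute $Ke_1$ directly. The difference $Kv-\Pi Kv$ is a multiple of $\mathbf 1$, so one directly computed entry of $Kv$ determines it. These operations take $n^{1+o(1)}$ time. A union bound over the $n^{o(1)}$ median computations completes the proof. □
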